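# The Price of Instance-Adaptive Parameters in LISTA: A Sharp Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Wang and Yin showed that LISTA with momentum converges linearly when one parameter schedule serves all signals, and superlinearly when every signal has its own. We determine what lies between these extremes. Suppose that the schedule is picked for each signal, by any means, from a menu of $M$ candidates, and that the network retains the basic guarantee of ALISTA. For $s$-sparse signals and coherence $\mu$, the optimal worst-case contraction per layer is asymptotically

$$\frac{\mu s}{\sqrt{2\mathrm e}\,(\log M)^{1/4}}$$

up to $\log M=s^2/4$, and $\mathrm e^{-1/4}\mu\sqrt s\,M^{-1/(s(s-1))}$ beyond that point. The lower bound allows arbitrary step sizes, momenta, thresholds and support selection, and the upper bound needs no momentum. As a consequence, $K$ layers need $K^{2-o(1)}$ bits of information about the instance to reach the superlinear exponent of conjugate gradients. A constant number of bits per layer gives exactly half of that exponent.

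## 1 Introduction

We consider the recovery of a vector $x^*\in\mathbb R^n$ with at most $s$ nonzero entries from

$$b=Ax^*,$$

where $A\in\mathbb R^{m\times n}$ is a known dictionary. LISTA [10] approaches this problem with a fixed number of thresholding iterations whose parameters are trained. Its lightest versions [13, 6] compute the matrices from $A$. What remains to be chosen is a *schedule* of a few scalars per layer.

Chen, Liu, Wang and Yin [6] prove two main results about such schedules under the coherence condition $(2s-1)\mu<1$. A single schedule attains the eventual linear rate $1-\sqrt{1-(2s-1)\mu}$ on all signals. A schedule tailored to one signal can imitate conjugate gradients (CG) on its support, and so converges superlinearly.

The second result uses real numbers that depend on the unknown signal. A grid search, or a controller that emits parameters in finite precision, chooses among only finitely many schedules. Neither result says what such a choice is worth.

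### 1.1 Related Works

Linear convergence of LISTA and support selection originate in [5]. The ALISTA paper [13] proves a linear lower bound for one schedule without momentum, assuming no false positives and a lower bound on the singular values of each layer. Parameters are adapted to the input by an LSTM in [2] and by formulas in the residual in [12, 6]. These works give no lower bound for adaptive parameters.

For linear systems, Chebyshev step sizes are optimal when only a spectral interval is known [18], and [16] relates them to unrolling. Knowledge of spectral gaps gives better rates [9], which potential theory describes for any *given* spectral set [7]. At the fully adaptive end, Winther [17] proved that CG has error $(O(K^{-1/2}))^K$ on positive definite Hilbert–Schmidt perturbations of the identity. Finite portfolios of parameters are studied in [1] with regard to generalization.

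We use the polynomial viewpoint of [7], together with the extremal property of the semicircle law from random matrix theory [3, 14]. The new problem is to find the best way of covering all possible spectra by $M$ sets.

### 1.2 Our Contributions

Our question is: *how far can the rate of [6] be improved with a given amount of information about the instance?*

**First**, we reduce the nonlinear network to a polynomial problem, in both directions. This already gives the exact rate for one schedule. **Second**, in our main result, we find the rate for $M$ schedules, including its leading constant and a transition at $\log M=s^2/4$. **Lastly**, we realize the lower bound by tight frames, of nearly minimal size in a wide range of parameters, and we count the bits that superlinear convergence requires.

## 2 Assumptions and Preliminaries

**Notations:** Logarithms are natural, and $\log^+=\max(\log,0)$. We write $f\sim g$ for $f/g\to1$ and $f\ll g$ for $f/g\to0$. The principal submatrix of $E$ on $S$ is $E_S$, and $T_K$ is the Chebyshev polynomial of degree $K$.

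**The Network:** As in [6], let $x^{(-1)}=x^{(0)}=0$ and

$$x^{(k+1)}=\eta^{p_k}_{\theta_k}(v^{(k)}),\qquad v^{(k)}=x^{(k)}+\gamma_kW^T(b-Ax^{(k)})+\beta_k(x^{(k)}-x^{(k-1)}).\tag{1}$$

The operator $\eta^p_\theta$ sets entries of magnitude at most $\theta$ to zero. Any other entry is kept if it is among the $p$ largest in magnitude, and is otherwise moved toward zero by $\theta$. Ties are broken by index. A schedule is a sequence $\Theta=(\gamma_k,\beta_k,\theta_k,p_k)_{k<K}$ with $\gamma_k,\beta_k\in\mathbb R$, $\theta_k\ge0$ and $p_k\in\{0,\dots,n\}$. We put $e^{(k)}=x^{(k)}-x^*$.

We fix $c,\underline B\in(0,1)$ throughout. Implied constants depend only on these two numbers.

**Assumption 1 (Dictionaries and signals).** *We have $s\ge2$ and $0<(2s-1)\mu\le c$. The matrix $E=W^TA-I$ is symmetric, has zero diagonal, and has entries of magnitude at most $\mu$. Signals have at most $s$ nonzero entries, with magnitudes in $[\underline B,1]$.*

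This is the noiseless setting of [6] with the largest magnitude normalized to one. Put $\kappa=(s-1)\mu<1/2$. For $|S|\le s$,

$$\|E_S\|_2\le\|E_S\|_{\infty\to\infty}\le\kappa,\qquad \operatorname{tr}E_S=0,\qquad \|E_S\|_F\le\mu s.\tag{2}$$

**Safe Schedules:** A schedule is *safe for $x^*$* if

$$\operatorname{supp}x^{(k)}\subseteq\operatorname{supp}x^*\quad\text{and}\quad\|e^{(k)}\|_\infty\le c^k\qquad(0\le k\le K).\tag{3}$$

Plain ALISTA achieves (3) with $c=(2s-1)\mu$ (Appendix A), and we allow any larger constant, such as $0.999$. So (3) asks an accelerated network to keep the guarantee of the unaccelerated one.

**Menus:** A menu $\mathcal M$ is a set of schedules. The optimal rate with $M$ schedules is

$$\rho_K(s,\mu,M)=\sup_{A,W}\ \inf_{|\mathcal M|\le M}\ \sup_{x^*}\ \min_{\substack{\Theta\in\mathcal M\\ \text{safe for }x^*}}\|e^{(K)}\|_\infty^{1/K},$$

where an empty minimum is $+\infty$. The dimensions are unrestricted, the menu may be trained for the dictionary, and the selection may use $x^*$ itself.

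Access to $x^*$ can be replaced by a search over the menu. Every $s$-sparse $x$ satisfies

$$(1-c)\|x-x^*\|_\infty\le\|W^T(b-Ax)\|_\infty\le2\|x-x^*\|_\infty .$$

Returning the $s$-sparse output with the smallest residual therefore loses at most a factor $2/(1-c)$ in the error.

**Known Results:** Let $\sigma$ be the semicircle law, with density $\sqrt{4-t^2}/(2\pi)$ on $[-2,2]$. We use three published facts.

- **(F1)** [3, 14] For real $t$, we have $\int\log|t-u|\,d\sigma(u)\le t^2/4-1/2$, with equality on $[-2,2]$. In particular, $\iint\log|t-u|\,d\sigma\,d\sigma=-1/4$.
- **(F2)** (Bernstein–Walsh, see [15, Theorem A.12].) For compact $F\subset\mathbb R$, define $\log\operatorname{cap}F$ as the supremum of $\iint\log|t-u|\,d\psi\,d\psi$ over probability measures $\psi$ on $F$. If $\operatorname{cap}F>0$, $\deg P\le K$ and $z\notin F$, then
$$|P(z)|\le\max_F|P|\cdot\Big(\frac{\max_{t\in F}|z-t|}{\operatorname{cap}F}\Big)^K.$$
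- **(F3)** [8] Take a symmetric $d\times d$ matrix with independent uniform signs on and above the diagonal, and divide it by $\sqrt d$. The Kolmogorov distance from its empirical spectral distribution to $\sigma$ is $O(d^{-1/2})$ in probability.

## 3 Methodologies and Theories

We first relate schedules to polynomials, and then treat one schedule and $M$ schedules in turn. The proofs are in the appendices.

### 3.1 Preparation: Schedules and Polynomials

Any polynomial with roots in $[-\kappa,\kappa]$ can be run safely after a short initial phase.

**Lemma 1.** *Let $c_0=(2s-1)\mu$ and $0<r\le c_0$. Let $P(\lambda)=\prod_{l=1}^D\frac{z_l-\lambda}{1+z_l}$ with all $z_l\in[-\kappa,\kappa]$. There is a schedule without momentum such that, for every signal whose support $S$ satisfies $\|P(E_S)\|_2\le r^D$, the schedule is safe and*

$$\|e^{(K)}\|_\infty\le r^K(c_0/r)^{O(D+\log s)}.$$

Conversely, thresholds and support selection cannot do much better than a polynomial.

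**Lemma 2.** *Each schedule $\Theta$ determines a real polynomial $P_\Theta$ with $\deg P_\Theta\le K$ and $P_\Theta(-1)=1$, such that the following holds. Let $|S|\le s$, and suppose that a menu of at most $M$ schedules contains, for every signal with support $S$, a safe schedule with $\|e^{(K)}\|_\infty\le\varepsilon$, where $\varepsilon>0$. Then for any distinct eigenvalues $\lambda_1,\dots,\lambda_j$ of $E_S$, some $\Theta$ in the menu satisfies*

$$\sum_{i=1}^j\log^+\frac{|P_\Theta(\lambda_i)|}{\varepsilon}\le\log M+Cj\log^2s,$$

*where $C$ depends only on $c$ and $\underline B$.*

### 3.2 One Schedule: The Exact Linear Rate

Combined with classical Chebyshev theory, the lemmas settle the non-adaptive case.

**Theorem 1.** *For fixed $s$ and $\mu$ satisfying Assumption 1,*

$$\lim_{K\to\infty}\rho_K(s,\mu,1)=\frac{\kappa}{1+\sqrt{1-\kappa^2}}.$$

This is always below $2-\sqrt3\approx0.268$, whereas the rate in [6, Theorem 1] tends to one as $(2s-1)\mu\to1$. At $(2s-1)\mu=0.9$, that rate is $0.684$ and the optimum is below $0.238$.

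### 3.3 Many Schedules: The Fourth-Root Law

Define

$$L=\log M,\qquad J=\min(s,2\sqrt L),\qquad \tau=\frac{L}{J^2},\qquad R=\frac{\mu s}{\sqrt J}\exp\Big(-\frac14-\frac{L}{J(J-1)}\Big).$$

Note that $\tau\ge1/4$, with equality when $L\le s^2/4$.

**Theorem 2.** *Consider any sequence of $(s,\mu,M,K)$ satisfying Assumption 1 and*

$$J\to\infty,\qquad K\gg\tau^2(J\log J+\log^2s).\tag{4}$$

*Then $\rho_K(s,\mu,M)\sim R$. Equivalently,*

$$\rho_K(s,\mu,M)\sim\begin{cases}\dfrac{\mu s}{\sqrt{2\mathrm e}\,(\log M)^{1/4}},&\log M\le s^2/4,\\[3mm] \mathrm e^{-1/4}\mu\sqrt s\;M^{-1/(s(s-1))},&\log M\ge s^2/4.\end{cases}$$

*The upper bound is attained without momentum.*

In the first regime, halving the rate requires a grid of $M$ schedules to grow to $M^{16+o(1)}$.

The formula has the following informal explanation. By (2), a dictionary can have $j$ eigenvalues of size $\mu s/\sqrt j$ on one support. Their geometric mean distance is largest when they follow the semicircle law, and it is then $\mathrm e^{-1/4}\mu s/\sqrt j$. The menu can locate each of them to precision about $\mathrm e^{-L/j}$. A polynomial can put only a fraction $1/j$ of its roots near each, so it gains about $\mathrm e^{-L/j^2}$ per layer. The hardest choice is $j=2\sqrt L$, unless this exceeds $s$.

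The matching menu spends on each eigenvalue a number of bits proportional to its *square*. Any budget beyond $s^2/4$ is shared equally.

### 3.4 Hard Dictionaries: Small Tight Frames

The lower bounds above are first proved for block-diagonal dictionaries. No false positive can occur in those examples, so both theorems remain true if the support condition is deleted from (3). With that condition, the bounds also hold for overcomplete dictionaries with optimal analytic weights.

**Theorem 3.** *The lower bounds of Theorems 1 and 2 are attained with $W=A$, where $A\in\mathbb R^{m\times2m}$ has unit columns and $AA^T=2I$. If, in Theorem 2, also $K\le M$ and $L^2\ll s$, then one can take $m<8/\mu^2$.*

For such a frame, $\|W^TA\|_F^2=2\|W\|_F^2$. Hence $W=A$ minimizes $\|W^TA\|_F$ subject to $\operatorname{diag}(W^TA)=\mathbf 1$, and it is the weight prescribed in [13, 6]. The Welch bound forces $m>1/(2\mu^2)$, so the size in Theorem 3 is within a factor $16$ of the minimum.

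### 3.5 From Linear to Superlinear Convergence: Counting Bits

Letting the menu grow with the depth gives a continuous range of superlinear rates.

**Corollary 1.** *Let $K\to\infty$, let $\mu s$ be bounded away from zero, and let $K^4\le s\le\exp(K^{1/3})$. If $\log M=K^{\nu+o(1)}$ for a fixed $\nu\in(0,2)$, then the optimal error is*

$$\rho_K(s,\mu,M)^K=K^{-(\nu/4+o(1))K}.$$

*The lower bound holds for tight frames with $O(s^2)$ columns.*

Indeed, $J=K^{\nu/2+o(1)}$ and $\tau=1/4$, so Theorems 2 and 3 apply.

CG on the true support has error at most $K^{-(1/2-o(1))K}$ [17]. By Corollary 1, matching this exponent takes $K^{2-o(1)}$ bits.

Now consider any rule that outputs the parameters of each layer in a fixed $w$-bit format, with $w=K^{o(1)}$. It may be a residual formula, an LSTM or an oracle. It generates at most $2^{wK}$ schedules. If it is always safe, its worst-case error is therefore at least $K^{-(1/4+o(1))K}$, even when the iterates are computed exactly.

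## 4 Conclusions and Discussions

We have determined the asymptotically optimal rate of the network (1) as a function of the information that its parameters carry about the instance. Momentum does not improve this rate.

The results have three limitations. The lower bounds concern safe runs, and we do not know whether a network that gives up (3) in intermediate layers can do better. Feedback with unlimited precision, such as HyperLISTA with exact real parameters, is not a finite menu. Finally, the optimal menus are large, and we make no claim that selecting from them is computationally cheap.

## References

[1] M.-F. Balcan, T. Sandholm, E. Vitercik. Generalization in portfolio-based algorithm selection. *AAAI*, 2021.

[2] F. Behrens, J. Sauder, P. Jung. Neurally augmented ALISTA. *ICLR*, 2021.

[3] G. Ben Arous, A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. *Probab. Theory Related Fields* 108, 1997.

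[4] R. B. Bendel, M. R. Mickey. Population correlation matrices for sampling experiments. *Comm. Statist. Simulation Comput.* 7, 1978.

[5] X. Chen, J. Liu, Z. Wang, W. Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.

[6] X. Chen, J. Liu, Z. Wang, W. Yin. Hyperparameter tuning is all you need for LISTA. *NeurIPS*, 2021. arXiv:2110.15900.

[7] T. A. Driscoll, K.-C. Toh, L. N. Trefethen. From potential theory to matrix iterations in six steps. *SIAM Review* 40, 1998.

[8] F. Götze, A. Tikhomirov. Rate of convergence to the semi-circular law. *Probab. Theory Related Fields* 127:228–276, 2003.

[9] B. Goujaud, D. Scieur, A. Dieuleveut, A. Taylor, F. Pedregosa. Super-acceleration with cyclical step-sizes. *AISTATS*, 2022.

[10] K. Gregor, Y. LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.

[11] P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasil. Math.* 2, 1950.

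[12] Z. Li, K. Wu, Y. Guo, C. Zhang. Learned ISTA with error-based thresholding for adaptive sparse coding. arXiv:2112.10985.

[13] J. Liu, X. Chen, Z. Wang, W. Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.

[14] E. B. Saff, V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[15] B. Simon. Equilibrium measures and capacities in spectral theory. *Inverse Probl. Imaging* 1, 2007. arXiv:0711.2700.

[16] S. Takabe, T. Wadayama. Convergence acceleration via Chebyshev step: Plausible interpretation of deep-unfolded gradient descent. *IEICE Trans. Fundamentals*, 2022.

[17] R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* 17, 1980.

[18] D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. and Phys.* 32, 1953.

## A Proof of Lemma 1

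**Step 1: finding the support.** This is the argument of [5, 13]. Let $k_1=O(1)$ satisfy $c^{k_1}\le\underline B/3$. For $k<k_1$, take $\gamma_k=1$, $p_k=0$ and $\theta_k=\mu sc_0^k$, so that $v^{(k)}=x^*-Ee^{(k)}$.

Suppose that $e^{(k)}$ is supported on $S$ and $\|e^{(k)}\|_\infty\le c_0^k$. Then $|v_i^{(k)}|\le\theta_k$ off $S$, and the new error on $S$ is at most $\kappa c_0^k+\theta_k=c_0^{k+1}$. By induction, both properties hold up to layer $k_1$.

**Step 2: linear layers.** From now on take $p_k=n$, $\theta_k=\underline B/2$ and $0<\gamma_k\le2$. If $e^{(k)}$ is supported on $S$ and $\|e^{(k)}\|_\infty\le\underline B/3$, then off $S$ we have $|v_i^{(k)}|\le2\mu s\underline B/3<\theta_k$, because $\mu s\le2/3$. On $S$, an entry within $\underline B/3$ of $x_i^*$ passes unchanged. The network therefore follows the linear iteration

$$e_S^{(k+1)}=\big(I-\gamma_k(I+E_S)\big)e_S^{(k)},$$

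provided that this iteration keeps $\|e^{(k)}\|_\infty\le c_0^k$.

Use $\gamma_k=1$ until layer $k_2=k_1+D+\lceil\log_2s\rceil$. Each of these layers contracts the maximum norm by $\kappa\le c_0/2$, so $\|e^{(k_2)}\|_2\le2^{-D}c_0^{k_2}$.

Afterwards, cycle through the step sizes $1/(1+z_l)$. One layer has spectral norm at most $2\kappa/(1-\kappa)\le2c_0$, and a full cycle applies $P(E_S)$. For $k=k_2+qD+i$ with $0\le i<D$, we get

$$\|e^{(k)}\|_2\le c_0^{k_2+i}r^{qD}.$$

This is at most $c_0^k$, and also at most $r^k(c_0/r)^{k_2+D}$. For $k<k_2$, the second bound follows from the first. ∎

## B Proof of Lemma 2

Define $P_{-1}=P_0=1$ and

$$P_{k+1}(\lambda)=\big(1+\beta_k-\gamma_k(1+\lambda)\big)P_k(\lambda)-\beta_kP_{k-1}(\lambda).$$

Then $P_\Theta=P_K$ has degree at most $K$ and equals one at $-1$.

**Step 1: a box of signals.** Number the elements of $S$ as $1,\dots,|S|$. Put $c_1=\max(c,\underline B)$, $\delta=(1-c_1)/(4s)$ and $\bar x_l=1-(4l-3)\delta$. Let $u_1,\dots,u_j$ be orthonormal eigenvectors for $\lambda_1,\dots,\lambda_j$, and consider the signals

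$$x_S^*=\bar x+\sum_i\alpha_iu_i,\qquad\alpha\in[-\delta/\sqrt s,\delta/\sqrt s]^j.$$

Since $\|\alpha\|_2\le\delta$, their entries lie in $(c_1,1]$ and decrease with gaps of at least $2\delta$.

In a safe run, $x^{(k+1)}$ is positive on $S$ and zero elsewhere. Hence $v_l^{(k)}>\theta_k$ on $S$ and $|v_l^{(k)}|\le\theta_k$ off $S$. It follows that

$$x_S^{(k+1)}=v_S^{(k)}-\theta_k\chi_k,$$

where $\chi_k\in\{0,1\}^S$ marks the entries that are not among the $p_k$ largest of $v_S^{(k)}$. Substituting in (1) gives

$$e_S^{(K)}=-P_\Theta(E_S)x_S^*+f_{\Theta,\chi},\tag{5}$$

where $f_{\Theta,\chi}$ depends on $\alpha$ only through the sequence $\chi=(\chi_k)_{k<K}$.

**Step 2: counting the sequences.** Fix $\Theta$, and take $k_0=O(\log s)$ with $c^{k_0}<\delta$. For $k\ge k_0$, safety makes the entries of $x_S^{(k+1)}$ strictly decreasing. Every selected entry of $x_S^{(k+1)}$ is at least as large as every unselected one. So the selected entries are the first $\min(p_k,|S|)$, and $\chi_k$ is determined.

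For $k<k_0$, fixing $\chi_0,\dots,\chi_{k-1}$ makes $v_S^{(k)}$ affine in $\alpha$. The signs of its pairwise differences determine $\chi_k$. By the standard bound for hyperplane arrangements, $N$ affine functions on $\mathbb R^j$ have at most $\sum_{i\le j}2^i\binom Ni\le(2N+1)^j$ sign vectors in $\{-,0,+\}^N$. With $N\le\binom s2$, at most $s^{2jk_0}$ sequences $\chi$ occur in safe runs.

**Step 3: volume.** Fix $(\Theta,\chi)$. By (5), the condition $\|e^{(K)}\|_2\le\sqrt s\,\varepsilon$ confines each $\alpha_i$ to an interval of length $2\sqrt s\,\varepsilon/|P_\Theta(\lambda_i)|$. This pair thus serves at most a fraction

$$(s/\delta)^j\prod_i\min\big(1,\varepsilon/|P_\Theta(\lambda_i)|\big)$$

of the box. At most $Ms^{2jk_0}$ pairs cover the box, so one of these fractions is at least $M^{-1}s^{-2jk_0}$. Taking logarithms proves the lemma. ∎

## C Proof of Theorem 1

For the upper bound, apply Lemma 1 to $P(\lambda)=T_D(-\lambda/\kappa)/T_D(1/\kappa)$ with $r=T_D(1/\kappa)^{-1/D}\le\kappa$. Let $K\to\infty$ and then $D\to\infty$. The value $r$ tends to $\kappa/(1+\sqrt{1-\kappa^2})$.

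For the lower bound, put $\lambda_i=\kappa\cos(i\pi/K)$ for $0\le i\le K$. Let $E$ be the direct sum of the $s\times s$ blocks $\lambda_i(\mathbf 1\mathbf 1^T-I)/(s-1)$, and take $A=W=(I+E)^{1/2}$. Block $i$ has the eigenvalue $\lambda_i$.

If one schedule safely achieves error $\varepsilon$, Lemma 2 with $j=1$ gives $|P_\Theta(\lambda_i)|\le\varepsilon\exp(C\log^2s)$ for all $i$. The Lagrange basis polynomials of these nodes alternate in sign at $-1$, so their absolute values there sum to $T_K(1/\kappa)$. Hence

$$1=P_\Theta(-1)\le\varepsilon\exp(C\log^2s)\,T_K(1/\kappa).$$

Taking $K$-th roots completes the proof. ∎

## D Proof of Theorem 2: Upper Bound

We distinguish two cases.

- **Case I:** $L\le s^2/4+s^{7/4}$. Put $j=J-J^{3/4}$ and $\alpha=0$.
- **Case II:** $L>s^2/4+s^{7/4}$. Put $j=s$ and $\alpha=\dfrac{L-s^2/4-s^{7/4}}{s(s-1)}$.

Let $a=\mu s/\sqrt j$. In both cases $a\to0$, $\alpha\le2\tau$ and $R\sim a\,\mathrm e^{-1/2-\alpha}$. By (4), we can choose an integer $D$ with

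$$D\gg\tau J,\qquad(D+\log s)(\log J+\tau)\ll K.\tag{6}$$

Put $N=D+1$.

**Step 1: an energy inequality.** For $\delta>0$, let $\phi(t)=\frac12\log(t^2+\delta^2)$. We claim that all real $w_1,\dots,w_N$ satisfy

$$\sum_{l,l'}\phi(w_l-w_{l'})\le\frac N2\sum_lw_l^2+N^2\Big(2\delta-\frac34\Big).\tag{7}$$

The identity

$$\phi(t)=\log\delta+\int_0^\infty(1-\cos\omega t)\,\mathrm e^{-\delta\omega}\,\frac{d\omega}{\omega}$$

shows that the kernel $\phi(t-u)$ is negative semidefinite on compactly supported signed measures of total mass zero. If $\psi$ is the empirical measure of the $w_l$, applying this to $\psi-\sigma$ gives

$$\iint\phi\,d\psi\,d\psi\le2\iint\phi\,d\psi\,d\sigma-\iint\phi\,d\sigma\,d\sigma.$$

The function $\phi(t)-\log|t|$ is nonnegative with integral $\pi\delta$, and the density of $\sigma$ is at most $1/\pi$. So (F1) yields $\int\phi(t-u)\,d\sigma(u)\le t^2/4-1/2+\delta$ and $\iint\phi\,d\sigma\,d\sigma\ge-1/4$. This proves (7).

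**Step 2: encoding a spectrum.** Write the eigenvalues of $E_S$, padded with zeros, as $at_1,\dots,at_s$. By (2), $\sum t_i=0$ and $\sum t_i^2\le j$. Set

$$\ell_i=j\,(t_i^2/4+\alpha),$$

and choose a closed dyadic interval $I_i\ni t_i$ with length in $(\frac12j^{-2}\mathrm e^{-\ell_i},\,j^{-2}\mathrm e^{-\ell_i}]$.

In Case I, record the intervals with $|t_i|>j^{-1/4}$. Let $F$ be their union together with $I_0=[-j^{-1/4},j^{-1/4}]$.

In Case II, number the eigenvalues so that $|t_1|$ is smallest, and record $I_2,\dots,I_s$. Replace $I_1$ by $-(I_2+\dots+I_s)$, which contains $t_1$ and has length at most $j^{-1}\mathrm e^{-\ell_1}$. Let $F=\bigcup_iI_i$.

In both cases the recorded list determines $F$, and $F$ contains every $t_i$.

We now count the lists. A list has $q\le j^{3/2}$ intervals. All intervals that can be recorded lie in $[-2\sqrt j,2\sqrt j]$ and have at most $j^2$ different lengths. For large $j$ their total length is therefore at most $j^3$. Summing the product of the lengths over all lists of $q$ intervals gives at most $j^{3q}$.

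For a list that occurs, this product is at least $(2j^2)^{-q}\exp(-j^2/4-\alpha s(s-1))$. The logarithm of the number of lists that occur is thus at most

$$j^2/4+\alpha s(s-1)+O(j^{3/2}\log j),$$

which is at most $L$ for large $J$. It remains to construct one schedule per list.

**Step 3: the polynomial.** Fix a list and one spectrum $(t_i)$ that produces it. Let $F'=F\cap[-\kappa/a,\kappa/a]$. This compact set contains an interval, and $aF'$ contains every spectrum that produces the list.

Following Fekete's classical construction, choose $w_1,\dots,w_N\in F'$ to maximize $V=\prod_{l\ne l'}|w_l-w_{l'}|$. By maximality, the polynomial

$$Q_l(\lambda)=\prod_{l'\ne l}\frac{aw_{l'}-\lambda}{1+aw_{l'}}$$

attains its largest modulus on $aF'$ at $aw_l$. Multiplying these $N$ maxima shows that some $l$ satisfies

$$\max_{aF'}|Q_l|^{1/D}\le a\exp\frac{\Phi}{ND},\qquad\Phi=\log V-D\sum_{l'}\log(1+aw_{l'}).\tag{8}$$

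**Step 4: bounding $\Phi$.** Assign each $w_l$ to one of the intervals forming $F$ that contains it, and let $n_i$ be the number assigned to $I_i$. Take $\delta=1/j$. Two points assigned to the same $I_i$ with $i\ge1$ satisfy

$$\log|w_l-w_{l'}|\le\log\delta-\ell_i\le\phi(w_l-w_{l'})-\ell_i.$$

Thus (7) gives

$$\log V\le\frac N2\sum_lw_l^2+N^2\Big(\frac2j-\frac34\Big)+N\log j-\sum_{i\ge1}n_i(n_i-1)\ell_i.$$

Since $|aw_l|\le1/2$, we have $-\log(1+aw_l)\le a(1+w_l^2)$. The lengths of the intervals and the bound $|t_i|\le\sqrt j$ give $\sum_lw_l^2\le\sum_{i\ge1}n_it_i^2+3N/\sqrt j$. With $\Lambda=N/2+aN+j/4\sim N/2$, we obtain

$$\Phi\le\Big(-\frac34+o(1)\Big)N^2+\sum_{i\ge1}t_i^2\Big(\Lambda n_i-\frac j4n_i^2\Big)-\alpha j\sum_{i\ge1}n_i(n_i-1).$$

Each bracket in the middle sum is at most $\Lambda^2/j$. That sum is therefore at most $\Lambda^2\sim N^2/4$. The last term vanishes in Case I. In Case II it is at most $-\alpha N(N-s)$, by Cauchy–Schwarz, and $\alpha s\ll D$ by (6). Hence, uniformly over the lists,

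$$\frac{\Phi}{ND}\le-\frac12-\alpha+o(1).$$

By (8), Lemma 1 applies to each list with a common value $r\sim R$. We have $r\le c_0$ for large $J$, and $\log(c_0/r)=O(\log J+\tau)$. By (6), the resulting menu achieves $\|e^{(K)}\|_\infty^{1/K}\le(1+o(1))R$. ∎

## E Proof of Theorem 2: Lower Bound

We will find an integer $j$, a scale $a$ and numbers $t_1\le\dots\le t_j$ with the following property.

**(H1)** We have $j\sim J$, with $j=s$ whenever $J=s$. Also $a\sim\mu s/\sqrt j$ and $\sum t_i^2\le j$. The empirical distribution of the $t_i$ is within Kolmogorov distance $O(j^{-1/4})$ of $\sigma$.

Let $G$ be the least power of two with $G\ge KM(4j)^j$, and define

$$\Delta=j^{-7},\qquad h=\frac{\Delta}{jG},\qquad y_i=t_i+3\Delta\Big(i-\frac{j+1}2\Big),$$

$$\Xi=\Big\{\xi\in\mathbb Z^j:\ 0\le\xi_i<G\text{ for }i<j,\ \ \sum_i\xi_i=0\Big\}.$$

The dictionary will satisfy:

**(H2)** For each $\xi\in\Xi$, there is a set $S$ with $|S|\le s$ such that all $j$ numbers $a(y_i+h\xi_i)$ are eigenvalues of $E_S$.

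These numbers are distinct because $|h\xi_i|<\Delta$. Steps 1 and 2 establish (H1) and (H2). Steps 3 and 4 use nothing else about the dictionary.

**Step 1: a sign matrix with $j$ semicircular eigenvalues.** For large $d$, there is a symmetric $d\times d$ matrix $\Omega$ with zero diagonal and other entries $\pm1$, such that the spectrum of $\Omega/\sqrt d$ is within Kolmogorov distance $O(d^{-1/3})$ of $\sigma$. This follows from (F3), since deleting the diagonal moves each normalized eigenvalue by at most $d^{-1/2}$.

If $J=s$, put $u=v=1$. Otherwise, let $v$ be the least power of two with $v\ge sJ^{-9/10}$, and put $u=\lfloor vJ/s\rfloor\le v$. In both cases define

$$d=\lfloor s/(uv)\rfloor,\qquad s'=uvd,\qquad j=u^2d.$$

Then $s'\le s$, $s'\sim s$, $j\sim J$ and $j^{4/5}=O(d)$.

Let $U$ consist of $u$ columns of a $v\times v$ Hadamard matrix, and let $\Pi$ swap the factors of $\mathbb R^u\otimes\mathbb R^u$. Adapting the usual construction of symmetric Hadamard matrices of square order, put

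$$Y=(I_u\otimes U)\,\Pi\,(I_u\otimes U)^T,\qquad\text{that is,}\qquad Y_{(i,l),(i',l')}=U_{li'}U_{l'i}.$$

This is a symmetric sign matrix with unit diagonal. Since $U^TU=vI$, it has $u^2$ nonzero eigenvalues, each equal to $\pm v$. The projection onto its range has constant diagonal $u/v=j/s'$.

The matrix $X=Y\otimes(\Omega+I)-I$ has order $s'$, zero diagonal and other entries $\pm1$. On the $j$-dimensional space $\operatorname{range}(Y)\otimes\mathbb R^d$, its eigenvalues are $\pm v(\omega+1)-1$, where $\omega$ runs over the spectrum of $\Omega$. Write them as $(s'/\sqrt j)\,t_i$, with orthonormal eigenvectors $z_i$.

Since $s'/\sqrt j=v\sqrt d$ and $\sigma$ is symmetric, the $t_i$ satisfy the Kolmogorov bound in (H1). The bound $\sum t_i^2\le j$ follows from $\|X\|_F\le s'$.

**Step 2: moving the eigenvalues.** For $\xi\in\Xi$, let $\zeta_i=y_i+h\xi_i-t_i$. Then $\sum\zeta_i=0$ and $|\zeta_i|\le2j^{-6}$. The matrix

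$$X'=X+\frac{s'}{\sqrt j}\sum_i\zeta_iz_iz_i^T$$

has trace zero. Because $\sum_iz_iz_i^T$ has constant diagonal $j/s'$, Cauchy–Schwarz shows that $X'$ is entrywise within $\delta=j^{-5}$ of $X$ for large $j$.

We restore the zero diagonal by plane rotations, as in [4]. While the diagonal is nonzero, choose $l,l'$ whose diagonal entries have opposite signs, and let $w\le\delta$ be the smaller of the two magnitudes. A rotation by $\varphi$ in this plane changes $X'_{ll}$ by

$$X'_{ll'}\sin2\varphi+(X'_{l'l'}-X'_{ll})\sin^2\varphi.$$

Suppose that all off-diagonal magnitudes lie in $[3/4,5/4]$. Then this change covers $[-w,w]$ as $\varphi$ runs over $[-w,w]$. We can therefore move both diagonal entries toward zero by exactly $w$, which makes one of them vanish. Only rows and columns $l,l'$ are affected, and their off-diagonal entries change by at most $2w$.

The values of $w$ over all rotations involving a given index sum to at most $\delta$. So the off-diagonal magnitudes stay within $5\delta$ of one, which justifies the supposition. After at most $s'$ rotations the diagonal is zero.

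Multiply the resulting matrix by $\mu/(1+5\delta)$. Let $E$ be the direct sum of these blocks over $\xi\in\Xi$, and take $A=W=(I+E)^{1/2}$. Then (H1) and (H2) hold with $a=\mu s'/((1+5\delta)\sqrt j)$.

**Step 3: one polynomial is small on a large set.** Suppose that a menu of at most $M$ schedules safely achieves error $\varepsilon>0$ on all signals. Put $Z=L+Cj\log^2s$. By (4), we can choose $\Gamma$ with $\tau Z/j\ll\Gamma\ll K$. Define

$$F_\Theta=\{t\in\mathbb R:|P_\Theta(at)|\le\varepsilon\mathrm e^\Gamma\}.$$

By Lemma 2, each $\xi\in\Xi$ has a schedule $\Theta$ and a set $T\subseteq\{1,\dots,j\}$ with $|T|\ge j-Z/\Gamma$, such that $y_i+h\xi_i\in F_\Theta$ for all $i\in T$. Some pair $(\Theta,T)$ serves at least $G^{j-1}/(2^jM)$ values of $\xi$. Fix this pair and put $q=|T|$, so that $q=j(1-o(1/\tau))$.

For $i\in T$, let $n_i$ count the integers $z$ with $|z|<jG$ and $y_i+hz\in F_\Theta$. Put $f_i=n_i/(2jG)\le1$. Any $j-1$ coordinates determine $\xi$, so for every $i_0\in T$,

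$$(2jG)^{j-1}\prod_{i\in T\setminus\{i_0\}}f_i\ge\frac{G^{j-1}}{2^jM},\qquad\text{and hence}\qquad\prod_{i\in T\setminus\{i_0\}}f_i\ge\frac1{(4j)^jM}.\tag{9}$$

In particular, each $f_i$ is at least $(4j)^{-j}M^{-1}$, so $n_i\ge2K$ by the choice of $G$.

The set $F_i=F_\Theta\cap[y_i-\Delta,y_i+\Delta]$ is a union of at most $K$ closed intervals. Its length therefore satisfies $|F_i|\ge(n_i-K)h\ge f_i\Delta$. Multiplying (9) over $i_0\in T$ gives

$$\sum_{i\in T}\log\frac1{|F_i|}\le\frac q{q-1}L+O(j\log j).\tag{10}$$

**Step 4: capacity.** Let $\psi$ be the average of the uniform probability measures on the sets $F_i$, $i\in T$. Points of $F_i$ and $F_l$ are at distance at least $|t_i-t_l|+\Delta$ when $i\ne l$. For any $t$, the mean of $\log|t-u|$ over $u\in F_i$ is at least its mean over the interval of the same length centered at $t$, which exceeds $\log|F_i|-2$. With (10), this gives

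$$\iint\log|t-u|\,d\psi\,d\psi\ge\frac1{q^2}\sum_{i,l\in T}\log(|t_i-t_l|+\Delta)-\frac L{q(q-1)}-o(1).\tag{11}$$

We have included the terms with $i=l$, which only decreases the sum.

To estimate the sum, fix $\delta_0\in(0,1)$. For $\Delta<\delta_0$,

$$\log(|t|+\Delta)\ge\log\max(|t|,\delta_0)-\int_\Delta^{\delta_0}\mathbf 1\{|t|\le u\}\,\frac{du}u.$$

The first function on the right is continuous and bounded below, and the empirical distribution of $(t_i)_{i\in T}$ converges weakly to $\sigma$. By (F1), the average of this function over the differences $t_i-t_l$ is at least $-1/4-o(1)$.

By (H1), the fraction of pairs with $|t_i-t_l|\le u$ is $O(u+j^{-1/4})$. The average of the integral is therefore $O(\delta_0+j^{-1/4}\log j)$. Letting $j\to\infty$ and then $\delta_0\to0$, the first term on the right of (11) is at least $-1/4-o(1)$.

Next, we have

$$\frac{L}{q(q-1)}=\frac{L}{J(J-1)}+o(1).$$

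If $J<s$, this holds because $\tau=1/4$ and $q\sim J$. If $J=s$, it holds because $q=J(1-o(1/\tau))$. The set $F=a\bigcup_{i\in T}F_i$ thus satisfies $\operatorname{cap}F\ge(1-o(1))R$.

Finally, $\max_i|t_i|=o(\sqrt j)$. Indeed, after the largest $|t_i|$ is removed, weak convergence shows that the remaining squares sum to at least $(1-o(1))j$, while the full sum is at most $j$. So $F$ lies within $o(1)$ of the origin, and (F2) gives

$$1=P_\Theta(-1)\le\varepsilon\,\mathrm e^\Gamma\Big(\frac{1+o(1)}R\Big)^K.$$

Since $\Gamma\ll K$, we conclude that $\varepsilon^{1/K}\ge(1-o(1))R$. ∎

## F Proof of Theorem 3

**Step 1: completion to a tight frame.** Let $E_0$ be a symmetric matrix of order $n_0$ with zero diagonal, entries of magnitude at most $\mu$, and absolute row sums at most one. Let $m$ be the least power of two with $m\ge\max(4/\mu^2,2n_0/\mu)$. Pad $E_0$ with zeros to order $m/2$, and put

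$$B_1=E_0\oplus(-E_0),\qquad B_2=(I-B_1^2)^{1/2}.$$

Let $H$ be the Sylvester–Hadamard matrix of order $m$, normalized to be orthogonal. We use a rotated Halmos dilation [11],

$$E=\begin{pmatrix}B_1&B_2H\\H^TB_2&-H^TB_1H\end{pmatrix},\qquad E^2=I.$$

Each column of $H$ has the form $(w,\pm w)$, so $H^TB_1H$ has zero diagonal. Its entries have magnitude at most $2n_0/m\le\mu$. By the binomial series, the absolute row sums of $B_2$ are at most $\sum_k\big|\binom{1/2}k\big|=2$. The entries of $B_2H$ therefore have magnitude at most $2/\sqrt m\le\mu$.

Since $E^2=I$ and $\operatorname{tr}E=0$, the matrix $I+E$ is twice a projection of rank $m$. Hence $I+E=A^TA$ for some $A\in\mathbb R^{m\times2m}$ with unit columns, $AA^T=2I$ and coherence at most $\mu$.

The lower bounds in Appendices C and E use only principal submatrices, and $E_0$ is a principal submatrix of $E$. Taking for $E_0$ the block-diagonal matrices of those appendices proves the first assertion.

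**Step 2: all spectra within $2s$ columns.** Assume that $K\le M$ and $L^2\ll s$, so that $J=2\sqrt L<s$. Put $j=\lceil J\rceil$. Take $\Omega$ of order $j$ as in Appendix E, with eigenvalues $\sqrt j\,t_i$ and orthonormal eigenvectors $z_i$. Define $G,\Delta,h,y_i$ and $\Xi$ as there. Then $G=2^g$ with $g=O(L)$.

Expand $\xi_1,\dots,\xi_{j-1}$ in binary. This identifies $\xi\in\Xi$ with a string $\omega\in\{0,1\}^N$, where $N=(j-1)g=O(j^3)$, and gives

$$\Omega_\xi:=\sqrt j\sum_i(y_i+h\xi_i)z_iz_i^T=\Omega_0+\frac1{N-1}\sum_{r=1}^N\omega_rZ_r.$$

Here the digit $r$ that carries weight $2^l$ in $\xi_i$ has

$$Z_r=(N-1)\sqrt j\,h\,2^l\,(z_iz_i^T-z_jz_j^T).$$

We have $\|\Omega_0-\Omega\|_2=o(1)$ and $N\|Z_r\|_2\le N^2\Delta=o(1)$.

Put $w=\lfloor s/(jN)\rfloor$. This tends to infinity because $jN=O(L^2)$. Form a symmetric matrix $X$ with blocks of order $jw$, indexed by pairs $(r,\omega)\in\{1,\dots,N\}\times\{0,1\}$:

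$$X_{(r,\omega),(r',\omega')}=\begin{cases}(\Omega_0+\omega Z_r+\omega'Z_{r'})\otimes\mathbf 1_w\mathbf 1_w^T,&r\ne r',\\[1mm] -(N-2)\,\omega Z_r\otimes\frac w{w-1}(\mathbf 1_w\mathbf 1_w^T-I),&(r,\omega)=(r',\omega'),\\[1mm] 0,&\text{otherwise.}\end{cases}$$

It has order at most $2s$, zero diagonal, and entries of magnitude at most $1+\delta$ for some $\delta\to0$.

For a given $\xi$, let $S$ consist of the blocks $(r,\omega_r)$, so that $|S|=Njw\le s$. Consider a vector that equals $x\otimes\mathbf 1_w$ in each of these blocks. Its image under $X_S$ equals $x'\otimes\mathbf 1_w$ in block $r$, where

$$x'=w\Big((N-1)(\Omega_0+\omega_rZ_r)+\sum_{r'\ne r}\omega_{r'}Z_{r'}-(N-2)\omega_rZ_r\Big)x=w(N-1)\,\Omega_\xi x.$$

This does not depend on $r$, so every eigenvalue of $w(N-1)\Omega_\xi$ is an eigenvalue of $X_S$. Therefore $E_0=\mu X/(1+\delta)$ satisfies (H1) and (H2) with

$$a=\frac{\mu\,w(N-1)\sqrt j}{1+\delta}\sim\frac{\mu s}{\sqrt j}.$$

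The absolute row sums of $E_0$ are at most $(2s-1)\mu<1$, and $2n_0/\mu\le4s/\mu\le4/\mu^2$. Step 1 now gives a tight frame with $m<8/\mu^2$, and Steps 3 and 4 of Appendix E apply to it. ∎
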